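# A short proof that noisy gradient descent on a torus concentrates near the global minima

Claude

*Autonomous unpublished manuscript*

**Abstract**

Veretennikov and Zhizhina showed that gradient descent on a torus, with step $a$ and Gaussian noise of variance $a\delta$, concentrates in the long run near the global minima of $F$ when $a,\delta\to0$ with $\delta\ge C|\ln a|^{-1}$ and $C$ large. We give an elementary proof that examines a single step of the chain and uses no continuous time process. It applies to every $F$ with Lipschitz gradient and every $C>2(\max F-\min F)$. Under the same conditions we obtain the two exponential bounds that those authors conjectured.

## 1 Introduction

Let $F$ be a function on the torus $T^d=R^d/Z^d$ with Lipschitz gradient $f=\nabla F$, normalised by $\min F=0$. We identify functions on $T^d$ with periodic functions on $R^d$. To search for the minimum of $F$, one runs the Markov chain

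$$X_{n+1}=X_n-af(X_n)+\sqrt{a\delta}\,W_n \pmod{Z^d},\qquad X_0=x, \tag{1}$$

where $a,\delta>0$ and the $W_n$ are independent standard Gaussian vectors in $R^d$. The theorem of Veretennikov and Zhizhina says that $\limsup_n\mathbf P_x(F(X_n)\ge\varepsilon)$ tends to zero when $a,\delta\to0$ with $\delta\ge C|\ln a|^{-1}$ and $C$ large. They assume that $F\in C^2$ and that its critical set has finitely many components. Their proof, given as a sketch, takes the corresponding fact for a diffusion from the large deviation theory of Freidlin and Wentzell (1991), and transfers it to (1) by Girsanov's formula.

The chain (1) is now called the unadjusted Langevin algorithm, and later work offers two other routes to the theorem. One combines Girsanov's formula with a mixing estimate for the diffusion, as in Dalalyan (2017) and Raginsky *et al.* (2017). The other, the shortest we know, is to adapt to the torus the entropy bound of Vempala and Wibisono (2019); see Naldi *et al.* (2026) for its use in optimization on $R^d$. This route needs a continuous interpolation of the chain, a Fokker–Planck equation for it, and a logarithmic Sobolev inequality.

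The proof in this note needs none of these tools. Apart from Doeblin's theorem, which only supplies a limiting law for fixed $a$ and $\delta$, it consists of Taylor's formula, the Cauchy–Schwarz inequality and Parseval's identity. It also dispenses with the condition on the critical set and yields exponential bounds. The later methods can deliver such improvements too, so the main contribution here is the simplicity of the argument.

## 2 The idea

Write the invariant density of (1) as $u\,e^{-2F/\delta}$. It is enough to show that $u$ is nearly constant. For fixed $\delta$, the chain satisfies detailed balance with respect to $e^{-2F/\delta}$ up to a relative error of order $a$. We apply the invariance equation to the function $u$ itself, and find that the mean square increment of $u$ over one step is of order $a^2$. But a step has variance $a\delta$, so this mean square is at least of order $a$ times the variance of $u$. Hence the variance of $u$ is of order $a$. The constants lose a factor $e^{2\max F/\delta}$ and a power of $\delta$, and the condition $\delta\ge C|\ln a|^{-1}$ pays for both.

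Several ingredients are familiar. Testing an equation against its solution is the usual energy method; Erdogdu *et al.* (2020) use it in chi-square estimates for the interpolated Langevin algorithm. The approximate reversibility of the Euler scheme was studied by Katsoulakis *et al.* (2012). Our symmetric kernel $s$ is the square-root weighting found, for example, in Zanella (2020), and bounding its weight by a constant is the device of Holley and Stroock (1987).

The closest discrete time arguments we know belong to the perturbation theory of Markov chains. The $L^2$ bounds of Negrea and Rosenthal (2017) require the one-step error to be smaller than the spectral gap, whereas here both are of order $a$. We need it only to be smaller than the square root of the gap. Lin *et al.* (2026) obtain a gain of this kind for Gibbs samplers, using entropy factorization.

## 3 The setting and the results

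### 3.1 Assumptions

(A) $F\in C^1(T^d)$, $\min F=0$, and $f=\nabla F$ is Lipschitz.

The regularity in (A) holds for every $F\in C^2(T^d)$. Fix $L$ such that $|f(x)-f(y)|\le L|x-y|$ and $|f(x)|^2\le L$ for all $x,y\in R^d$. For $\varepsilon>0$ put

$$H=\max F,\qquad F_\varepsilon=\{F\ge\varepsilon\},\qquad B=\{F<\varepsilon/2\}.$$

The set $B$ is open and nonempty, so its Lebesgue measure $b$ lies in $(0,1]$.

We use Doeblin's theorem in the following form (Meyn and Tweedie (2009), section 16.2). *Suppose that, for some $N$, the $N$-step transition density of a chain on $T^d$ satisfies $P_N(x,y)\ge\gamma>0$ for all $x,y$. Then the chain has a unique invariant law $\mu$, and for all $x$, $n$ and Borel $A$,*

$$|\mathbf P_x(X_n\in A)-\mu(A)|\le(1-\gamma)^{\lfloor n/N\rfloor}. \tag{2}$$

### 3.2 Main result

**Theorem 1** *Assume (A), and let $C>2H$ and $\varepsilon>0$. There is $\delta_0\in(0,1]$, depending only on $F$, $C$ and $\varepsilon$, such that whenever*

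$$0<a<1,\qquad C|\ln a|^{-1}\le\delta\le\delta_0, \tag{3}$$

*we have, for every $x\in T^d$,*

$$\lim_{n\to\infty}\mathbf P_x(X_n\in F_\varepsilon)\le\frac2b\,e^{-\varepsilon/\delta}. \tag{4}$$

*In particular, the left-hand side tends to zero as $a,\delta\to0$ with $\delta\ge C|\ln a|^{-1}$.*

The last sentence contains the theorem of Veretennikov and Zhizhina, and (4) gives the first of their two conjectured bounds. The second follows from a supplement, which is not needed for Theorem 1.

**Theorem 2** *Under the assumptions of Theorem 1, including (3), and with $K=H+L(d+1)+2d$, we have for all $n\ge0$*

$$\sup_{x}\mathbf P_x(X_n\in F_\varepsilon)\le\frac2b\,e^{-\varepsilon/\delta}+\exp\Big(1-\frac{na}2\,e^{-K/\delta}\Big).$$

With $c=\min(\varepsilon,\,b/2,\,1/K,\,1/3)$, the right-hand side is at most

$$c^{-1}\big(\exp(-c/\delta)+\exp(-c\,na\exp(-c^{-1}/\delta))\big),$$

which is the conjectured form.

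## 4 Proof of Theorem 1

Let $\varphi$ be the density of $N(0,a\delta I)$ on $R^d$. A step $z$ of the chain from the point $x$ has density $\varphi(z+af(x))$. The transition density $\sum_{k\in Z^d}\varphi(y+k-x+af(x))$ is continuous and positive on the compact set $T^d\times T^d$. By Doeblin's theorem the limit in (4) exists and equals $\mu(F_\varepsilon)$. Being invariant, $\mu$ has a continuous density, which we write as $u\,e^{-2F/\delta}$.

Put $\bar u=\int_{T^d}u$, let $\|\cdot\|$ be the norm of $L^2(T^d,dx)$, and let $\iint$ denote integration in $dx\,dz$ over $T^d\times R^d$. Condition (3) gives $a\le e^{-C/\delta}$. Thus $a/\delta$ is small if $\delta_0$ is, and we may assume that $\theta:=La/(2\delta)\le1/8$.

**1.** *The chain is almost reversible.* Expanding the square in the Gaussian density gives

$$e^{-2F(x)/\delta}\,\varphi(z+af(x))=s(x,z)\,e^{r(x,z)}, \tag{5}$$

where

$$s=\varphi(z)\,e^{-(F(x)+F(x+z))/\delta},\qquad r=\frac{F(x+z)-F(x)-z\cdot f(x)-\frac a2|f(x)|^2}{\delta}.$$

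By Taylor's formula,

$$|r|\le\frac{L(|z|^2+a)}{2\delta}. \tag{6}$$

For $z=\sqrt{a\delta}\,w$ this implies $|r|\le\theta(1+|w|^2)$, as $\delta\le1$. Since $s\le\varphi$ and $|e^r-1|\le|r|e^{|r|}$, we get for every $x$

$$\int_{R^d}s\,(e^r-1)^2\,dz\le\kappa\theta^2,\qquad\kappa:=\mathbf E\Big[(1+|W_0|^2)^2e^{(1+|W_0|^2)/4}\Big]<\infty. \tag{7}$$

**2.** *The increments of $u$ are small.* Put $Du=u(x+z)-u(x)$ and $\mathcal E=\iint s\,(Du)^2$, which is finite because $u$ is bounded. If $X_0$ has law $\mu$, then $\mathbf E[u(X_1)-u(X_0)]=0$. By (5), this reads

$$\iint s\,e^r\,u(x)\,Du=0.$$

The substitution $(x,z)\mapsto(x+z,-z)$ preserves $s\,dx\,dz$ and exchanges $u(x)$ with $u(x+z)$. Averaging the next integral with its image under this substitution, we find

$$\iint s\,u(x)\,Du=-\tfrac12\,\mathcal E.$$

Subtract the two identities, and apply the Cauchy–Schwarz inequality and (7):

$$\tfrac12\,\mathcal E=\iint s\,(e^r-1)\,u(x)\,Du\le\sqrt\kappa\,\theta\,\|u\|\,\sqrt{\mathcal E}.$$

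Hence $\mathcal E\le4\kappa\theta^2\|u\|^2$.

**3.** *The function $u$ is nearly constant.* Let $\hat u_k$ be the Fourier coefficients of $u$. From $s\ge e^{-2H/\delta}\varphi$ and Parseval's identity,

$$e^{2H/\delta}\,\mathcal E\ge\iint\varphi(z)\,(Du)^2=\sum_{k\in Z^d}2\big(1-e^{-2\pi^2a\delta|k|^2}\big)|\hat u_k|^2\ge a\delta\,\|u-\bar u\|^2.$$

The last inequality uses $2(1-e^{-2\pi^2t})\ge t$ for $t\in[0,1]$, which holds by concavity. Together with step 2, this gives

$$\|u-\bar u\|^2\le\eta\,\|u\|^2,\qquad\eta:=\kappa L^2a\,\delta^{-3}e^{2H/\delta}\le\kappa L^2\delta^{-3}e^{-(C-2H)/\delta}.$$

As $C>2H$, we can choose $\delta_0$ so small that $\eta\le b^2/5$. Since $\|u\|^2=\bar u^2+\|u-\bar u\|^2$ and $b\le1$, it follows that $\|u-\bar u\|\le b\bar u/2$.

**4.** *Conclusion.* We have $\int_Bu\ge b\bar u-\|u-\bar u\|\ge b\bar u/2$. By the definitions of $B$ and $F_\varepsilon$,

$$1\ge\mu(B)\ge e^{-\varepsilon/\delta}\,b\bar u/2,\qquad\mu(F_\varepsilon)\le e^{-2\varepsilon/\delta}\,\bar u.$$

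Eliminating $\bar u$ gives (4). $\diamond$

## 5 Proof of Theorem 2

We need a lower bound on the transition density that is uniform in $a$. Bounds of this type are known, cf. Durmus *et al.* (2021). Here one follows from (5) by the standard use of Jensen's inequality along a Gaussian bridge.

**1.** Let $N=\lceil1/a\rceil$, so that $1\le Na\le2$. Given $x,y\in T^d$, choose $v\in[-\frac12,\frac12]^d$ with $x+v=y$ in $T^d$. Then $P_N(x,y)$ is at least the density at $v$ of the sum of the first $N$ steps. By (5),

$$\varphi(z+af(x))=\varphi(z)\exp\big((F(x)-F(x+z))/\delta+r(x,z)\big).$$

In the product over $N$ steps the values of $F$ telescope, so

$$P_N(x,y)\ge\psi(v)\,e^{(F(x)-F(y))/\delta}\;\mathbf E\exp\sum_{i=1}^Nr(x+Z_1+\dots+Z_{i-1},\,Z_i).$$

Here $\psi$ is the density of $N(0,Na\delta I)$, and $Z_1,\dots,Z_N$ are independent $N(0,a\delta I)$ vectors conditioned to have sum $v$.

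**2.** Under this conditioning, each $Z_i$ has mean $v/N$ and covariance $(1-1/N)a\delta I$. Therefore

$$\mathbf E\sum_i|Z_i|^2=|v|^2/N+(N-1)\,d\,a\delta\le2d.$$

By (6) and Jensen's inequality, the expectation in step 1 is at least $e^{-L(d+1)/\delta}$. Also $\psi(v)\ge(4\pi)^{-d/2}e^{-d/(8\delta)}\ge e^{-2d/\delta}$ and $F(x)-F(y)\ge-H$. Hence $P_N(x,y)\ge e^{-K/\delta}$.

Now $\lfloor n/N\rfloor\ge na/2-1$, so (2) gives

$$\mathbf P_x(X_n\in F_\varepsilon)\le\mu(F_\varepsilon)+\exp\Big(1-\frac{na}2\,e^{-K/\delta}\Big),$$

and Theorem 1 bounds $\mu(F_\varepsilon)$. $\diamond$

## References

Dalalyan, A. S. (2017). Theoretical guarantees for approximate sampling from smooth and log-concave densities. *J. Royal Statistical Society B*, **79**, 651–676.

Durmus, A., Enfroy, A., Moulines, É., and Stoltz, G. (2021). Uniform minorization condition and convergence bounds for discretizations of kinetic Langevin dynamics. arXiv:2107.14542.

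Erdogdu, M. A., Hosseinzadeh, R., and Zhang, M. S. (2020). Convergence of Langevin Monte Carlo in chi-squared and Rényi divergence. arXiv:2007.11612.

Freidlin, M. I. and Wentzell, A. D. (1991). *Random perturbations of dynamical systems*, 2nd edition. New York, Springer.

Holley, R. and Stroock, D. (1987). Logarithmic Sobolev inequalities and stochastic Ising models. *J. Statistical Physics*, **46**, 1159–1194.

Katsoulakis, M., Pantazis, Y., and Rey-Bellet, L. (2012). Measuring the irreversibility of numerical schemes for reversible stochastic differential equations. arXiv:1207.5665.

Lin, N., Smith, A., and Zhao, Y. Q. (2026). Second-order perturbation bounds for Gibbs samplers under strong spatial mixing. arXiv:2609.13495.

Meyn, S. and Tweedie, R. L. (2009). *Markov chains and stochastic stability*, 2nd edition. Cambridge University Press.

Naldi, E., Rando, M., Rosasco, L., and Villa, S. (2026). Langevin for nonconvex optimization: exact, inexact and zeroth-order. arXiv:2607.22353.

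Negrea, J. and Rosenthal, J. S. (2017). Error bounds for approximations of geometrically ergodic Markov chains. arXiv:1702.07441.

Raginsky, M., Rakhlin, A., and Telgarsky, M. (2017). Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. *Proceedings of Machine Learning Research*, **65**, 1674–1703.

Vempala, S. S. and Wibisono, A. (2019). Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. *Advances in Neural Information Processing Systems*, **32**. arXiv:1903.08568.

Veretennikov, A. Yu. and Zhizhina, E. A. On stochastic algorithms for the global optimization problem on a torus.

Zanella, G. (2020). Informed proposals for local MCMC in discrete spaces. *J. American Statistical Association*, **115**, 852–865.
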